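\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tW}{\widetilde W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{Reflected Gradient Boosting Machine\\ and the Optimal Rate of Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
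\maketitle

\begin{abstract}
The Randomized Gradient Boosting Machine (RGBM) of Lu and Mazumder~\cite{LM} grows an additive model by repeatedly choosing the best of a random subset of weak-learners. For a loss with condition number $\kappa$, they show that each iteration multiplies the expected optimality gap by at most $1-\Theta^2/\kappa$, where $\Theta$ is the Minimal Cosine Angle. In this work, we determine the best possible rate under the same assumptions. It is $\rho^2$, where
\[
\frac{1-\rho}{1+\rho}=\frac{1}{\sqrt\kappa}\cdot\frac{1-\sqrt{1-\Theta^2}}{1+\sqrt{1-\Theta^2}}\,;
\]
in particular $\rho^2\le 1-\Theta^2/\sqrt\kappa$. We attain this rate, for every random selection rule, with a method that we call Reflected Gradient Boosting Machine (ReGBM). It is RGBM with a constant step-size and a different pseudo-residual, so it adds one weak-learner per iteration and keeps a single ensemble. We also prove a matching lower bound for all methods that access the weak-learners through least squares fits, including randomized and fully corrective ones. The two bounds show that the minimax relative error after $M$ fits is $\rho^{2M}$ up to an absolute constant factor. For smooth convex losses we obtain the optimal order $1/(\Theta^4M^2)$.
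\end{abstract}

\section{Introduction}\label{sec:intro}
Gradient Boosting Machine (GBM)~\cite{friedman} builds a predictor by fitting simple functions, called weak-learners, to a sequence of residuals. These fits dominate the training time, and their number is the size of the final model. It is therefore natural to ask how small the training error can be made with $M$ fits.

Lu and Mazumder~\cite{LM} bounded this error, for GBM and its randomized variants, in terms of the condition number of the loss and an angle that measures the richness of the weak-learners. A momentum scheme later improved the dependence on the condition number in the deterministic case~\cite{AGBM}. In this paper we find the optimal linear rate exactly, as a function of these two quantities. We first recall the framework of~\cite{LM} and then describe the algorithm that attains this rate.

\subsection{Randomized Gradient Boosting Machine}
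We are given samples $(x_i,y_i)$, $i\in[n]$, a loss $\ell(y,f)$ that is differentiable in $f$, and weak-learners $b_1,\dots,b_K$. Let $B$ be the $n\times K$ matrix with columns $B_j=[b_j(x_i)]_i$, scaled to have unit Euclidean norm. A model $f=\sum_j\beta_jb_j$ has prediction vector $u=B\beta$, and training amounts to the problem
\begin{equation}\label{eq:problem}
F^*=\min_{u\in V}F(u),\qquad F(u):=\sum_{i=1}^n\ell(y_i,u_i),\qquad V:=\Range(B).
\end{equation}
We call $\ell$ $\mu$-strongly convex and $\sigma$-smooth if all difference quotients of $f\mapsto\partial\ell(y,f)/\partial f$ lie in $[\mu,\sigma]$, and we write $\kappa=\sigma/\mu$.

At iteration $m$, RGBM forms the pseudo-residual $r^m=-\nabla F(u^m)$ and draws a set $J\subseteq[K]$ independently of the past. It then moves along the best least squares fit to $r^m$ within $J$, whose index is
\begin{equation}\label{eq:fit}
j_m=\argmax_{j\in J}|\ip{B_j}{r^m}|.
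\end{equation}
Ties go to the smallest index. Four distributions of $J$ are considered in~\cite{LM}:
\begin{itemize}
\item[] {\bf [Type 0]:} $J=[K]$, which gives GBM.
\item[] {\bf [Type 1]:} $J$ is a uniformly random subset of size $t$.
\item[] {\bf [Type 2]:} $J$ is a uniformly random group from a partition of $[K]$ into $G$ groups.
\item[] {\bf [Type 3]:} $J$ is the union of $t$ such groups, chosen uniformly at random.
\end{itemize}
The Minimal Cosine Angle (MCA) is defined in~\cite{LM} through a norm $\FF$ attached to the rule. By Section~3.2 of that paper it equals
\begin{equation}\label{eq:mca}
\Theta_\FF=\min_{c\in V,\ \|c\|=1}\ \EE\max_{j\in J}|\ip{B_j}{c}|.
\end{equation}
The main result there \cite[Theorem~4.1]{LM} states that RGBM, with line search or with step-size $1/\sigma$, satisfies
\begin{equation}\label{eq:old}
\EE[F(u^M)-F^*]\le\left(1-\Theta_\FF^2/\kappa\right)^M\Delta,\qquad \Delta:=F(u^0)-F^*.
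\end{equation}

\subsection{Reflected Gradient Boosting Machine}
Our method takes as input $0<\mu<\sigma$ and a number $\lambda\in(0,1)$, which the reader may take to be $\Theta_\FF^2$. From these we define
\begin{equation}\label{eq:params}
\delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\alpha=\sqrt{1-\lambda},\qquad
\eta=\alpha\delta,\qquad
\rho=\frac{\delta+\alpha}{1+\eta},\qquad
\theta=\frac{\lambda}{(1+\eta)^2}.
\end{equation}
The number $\rho^2$ will be the rate of convergence. It satisfies
\begin{equation}\label{eq:rate}
\frac{1-\rho}{1+\rho}=\frac1{\sqrt\kappa}\cdot\frac{1-\alpha}{1+\alpha},
\qquad
1-\rho^2=\frac{\lambda}{\sqrt\kappa}\left(\frac{1+\delta}{1+\eta}\right)^2
\in\left[\frac{\lambda}{\sqrt\kappa},\frac{4\lambda}{\sqrt\kappa}\right].
\end{equation}
Let $g=\nabla F/\sqrt{\mu\sigma}$ be the scaled gradient. We call $v-g(v)$ the \emph{reflected point} of $v$. ReGBM (Algorithm~\ref{al:regbm}) performs least squares boosting toward a moving target $\tau^m\in\RR^n$, and it moves this target using reflected points.

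\begin{algorithm}[h]
\caption{Reflected Gradient Boosting Machine (ReGBM)}\label{al:regbm}
{\bf Initialization.} Take a model $f^0$ (by default $f^0=0$) and set $\tau^0=h^0=u^0-g(u^0)$. Here and below $u^m=[f^m(x_i)]_i$.

\smallskip
For $m=0,1,2,\dots$ do:

\quad(1) Form the pseudo-residual $r^m=\tau^m-u^m$.

\quad(2) Draw $J$ by the selection rule and find $j_m$ by \eqref{eq:fit}.

\quad(3) Set $f^{m+1}=f^m+\ip{B_{j_m}}{r^m}\,b_{j_m}$.

\quad(4) Let $v^m\in\RR^n$ solve the following equation, and put $s^m=v^m-g(v^m)$:
\[
v-g(v)-h^m=\frac{2\delta}{\delta+\alpha}\,(v-u^{m+1}).
\]

\quad(5) Set $h^{m+1}=\alpha\rho\,h^m+(1-\alpha\rho)\,s^m$ and $\tau^{m+1}=\rho^2\tau^m+\theta\,(s^m-\delta^2u^{m+1})$.
\end{algorithm}

Since $F$ is a sum over samples, step (4) consists of $n$ separate scalar equations, each strictly monotone (Proposition~\ref{prop:reflect}). We assume that they are solved exactly, as is customary for the line search in GBM. Steps (4) and (5) do not involve the weak-learners. The vectors $h^m$ and $\tau^m$ are not ensembles, and they are discarded after training.

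\subsection{Related Literature}
{\bf Convergence Guarantees for GBM}: Grubb and Bagnell~\cite{GB} proved a linear rate for gradient boosting under an edge condition, and~\cite{LM} introduced random selection and the MCA. The closest later work is the Accelerated Gradient Boosting Machine (AGBM) of Lu, Karimireddy, Ponomareva and Mirrokni~\cite{AGBM}. It uses the Type~0 rule, with the angle taken over all of $\RR^n$, and fits two weak-learners per iteration. It has an $O(1/(\Theta^4M^2))$ rate for smooth convex losses, and with restarts it needs $O(\sqrt\kappa\,\Theta^{-2}\ln(1/\varepsilon))$ fits to reach relative accuracy $\varepsilon$ for strongly convex ones. Fouillen, Boyer and Sangnier~\cite{FBS} used proximal steps in boosting to handle non-differentiable losses. Zozoulenko et al.~\cite{Z1,Z2} recently proved global rates for Newton boosting, under assumptions on the Hessian and with different measures of weak-learner quality. Alon et al.~\cite{AGHM} studied the number of weak-learner calls needed in classification. We are not aware of an earlier lower bound for gradient boosting in terms of $\kappa$ and the MCA.

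{\bf Inexact and Compressed Gradients}: De Klerk, Glineur and Taylor~\cite{dKGT} found the tight rate of exact line search along a direction whose angle with the negative gradient has sine at most $\alpha$. Their rate is given by the first formula in \eqref{eq:rate} with $\kappa$ in place of $\sqrt\kappa$. Vasin and Gasnikov~\cite{VG} showed that a constant relative error in the gradient rules out acceleration for linear-span methods. Boosting avoids this obstruction because one may choose the vector to be fitted, and so feed earlier errors back, as in~\cite{GB,AGBM}.

In this respect a weak-learner fit resembles a contractive compressor. For distributed optimization with such compressors, He et al.~\cite{He} proved a lower bound of order $\lambda^{-1}\sqrt\kappa\ln(1/\varepsilon)$ for zero-respecting methods and matched it up to logarithmic factors; see also~\cite{Gao}. Berg Thomsen, Taylor and Dieuleveut~\cite{BTD} gave tight analyses of two non-accelerated error feedback schemes. The order of our rate is thus anticipated by~\cite{AGBM,He}, but none of these works identifies the optimal rate itself.

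{\bf Coordinate Descent and Splitting}: Accelerated versions of greedy coordinate descent and matching pursuit~\cite{LFM,Loc} take an additional step along a random coordinate, and their guarantees involve quantities other than the MCA. Our method descends instead from Peaceman--Rachford splitting~\cite{LionsMercier}, whose contraction factor $\delta$ was established by Giselsson and Boyd~\cite{GiB}. We found its coefficients by viewing the iteration as a feedback system with quadratic constraints, in the spirit of~\cite{LRP}; the proofs do not rely on that theory. Our lower bound generalizes Nesterov's tridiagonal example~\cite{Nes}, and hides it by random rotations as in~\cite{WS}.

\subsection{Contributions}
The paper makes three contributions.

1. We propose ReGBM and prove that it converges at rate $\rho^2\le1-\Theta_\FF^2/\sqrt\kappa$ under the assumptions of \eqref{eq:old}, for all four selection rules (Theorem~\ref{thm:strong}). The result allows $\Theta_\FF^2$ to be replaced by a second-moment quantity that can be much larger.

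2. We prove that no method based on $M$ weak-learner fits can guarantee a relative error below $\frac12\rho^{2M}$ (Theorem~\ref{thm:lower}). This determines the minimax error up to an absolute constant factor, for all $M$, $\kappa$ and $\lambda$ (Corollary~\ref{cor:minimax}).

3. For smooth convex losses we improve the $O(1/M)$ rate of \cite[Theorem~4.2]{LM} to $O(1/(\lambda M)^2)$ for all four rules, and show that this order is optimal (Theorem~\ref{thm:convex} and Corollary~\ref{cor:minimax}).

\medskip
\noindent{\bf Notation:} All norms are Euclidean, and $[n]=\{1,\dots,n\}$. We write $P_S$ for the orthogonal projection onto a subspace $S$, and abbreviate $P=P_V$ and $P^\perp=I-P$. The vector $u^*$ solves \eqref{eq:problem} and $g^*=g(u^*)$; optimality means that $Pg^*=0$. The symbol $\EE_m$ denotes expectation over the set $J$ drawn at iteration $m$, given the past.

\section{Peaceman--Rachford Splitting in the Prediction Space}\label{sec:split}
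Suppose for a moment that a single fit could return the exact projection $u^{m+1}=P\tau^m$, and put $\alpha=0$. Then $P\tau^m=Ph^m$ for all $m$, and Algorithm~\ref{al:regbm} reduces to
\[
v^m+g(v^m)=(2P-I)h^m,\qquad h^{m+1}=v^m-g(v^m).
\]
This is the Peaceman--Rachford method for \eqref{eq:problem}. ReGBM can be read as a version of that method in which the projection is replaced by one weak-learner fit.

We return to $\alpha\in(0,1)$, and assume until the end of Section~\ref{sec:strong} that $\ell$ is $\mu$-strongly convex and $\sigma$-smooth. The second part of the next proposition is the contraction property of~\cite{GiB}.

\begin{prop}\label{prop:reflect}
The equation in step (4) has a unique solution. Moreover, for every $v\in\RR^n$,
\begin{equation}\label{eq:contract}
\|(v-g(v))-(u^*-g^*)\|\le\delta\,\|(v+g(v))-(u^*+g^*)\|.
\end{equation}
\end{prop}
\begin{proof}
The $i$-th coordinate of $g(v)$ depends only on $v_i$, and its difference quotients lie in $[\kappa^{-1/2},\kappa^{1/2}]=[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$. Step (4) prescribes the value of $g(v)+\frac{\delta-\alpha}{\delta+\alpha}v$. Each coordinate of this map is continuous, with difference quotients at least
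\begin{equation}\label{eq:nu}
\nu:=\frac{1-\delta}{1+\delta}+\frac{\delta-\alpha}{\delta+\alpha}=\frac{2\delta(1-\alpha)}{(1+\delta)(\delta+\alpha)}>0,
\end{equation}
so it is a bijection of $\RR$. Inequality \eqref{eq:contract} holds in each coordinate, because $|1-\zeta|\le\delta(1+\zeta)$ for $\zeta\in[\frac{1-\delta}{1+\delta},\frac{1+\delta}{1-\delta}]$.
\end{proof}

We next choose coordinates in which the iteration is simple. The state before the $m$-th fit is described by
\[
o^m=P^\perp h^m+g^*,\qquad z^m=P(2\tau^m-h^m)-u^*,\qquad p^m=\tfrac1\eta P(\tau^m-h^m),\qquad q^m=Pr^m.
\]
After the fit we replace $p^m$ and $q^m$ by
\[
d^m=\alpha p^m,\qquad e^m=\tfrac1\alpha P(\tau^m-u^{m+1}).
\]
These definitions give
\begin{equation}\label{eq:inverse}
Ph^m-u^*=z^m-2\delta d^m,\qquad u^{m+1}-u^*=z^m-\delta d^m-\alpha e^m.
\end{equation}
Finally, let
\[
\hat s^m=s^m-(u^*-g^*),\qquad \hat w^m=v^m+g(v^m)-(u^*+g^*),\qquad \xi^m=\tfrac{2}{\delta+\alpha}(v^m-u^{m+1}).
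\]
When $m$ is fixed we drop it from the notation, and write a superscript $+$ for $m+1$. We will use the following identities, each of which follows from \eqref{eq:params} by clearing denominators:
\begin{equation}\label{eq:ids}
1-\rho^2=\theta(1-\delta^2),\quad 1-\alpha\rho=\theta(1+\eta),\quad 1-\theta=\alpha(\rho+\theta\delta),\quad \alpha(1+\theta\delta^2)=\rho-\theta\delta.
\end{equation}

\begin{prop}\label{prop:coords}
Put $X=P\xi-d-e$ and $Y=e-d$. Then
\begin{align*}
P\hat s&=z+\delta(X+Y), & P^\perp\hat s&=o+\delta P^\perp\xi,\\
P\hat w&=z+\alpha(X-Y), & P^\perp\hat w&=-o+\alpha P^\perp\xi,\\
z^+&=z+\theta\delta\big((1-\eta)X+(1+\eta)Y\big), & o^+&=o+\theta\delta(1+\eta)P^\perp\xi,\\
p^+&=\rho d-\theta\delta X, & q^+&=\rho e+\theta\delta X.
\end{align*}
\end{prop}
\begin{proof}
Step (4) says that $s=h+\delta\xi$. Hence $v+g(v)=2v-s=2u^+-h+\alpha\xi$. Projecting these two equations and using \eqref{eq:inverse} gives the first two lines. By step (5) and \eqref{eq:ids},
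\begin{equation}\label{eq:hstep}
h^+-h=\theta\delta(1+\eta)\,\xi
\end{equation}
and
\[
P(\tau^+-\tau)=\theta P\big((s-\tau)+\delta^2(\tau-u^+)\big)=\theta\delta\,(P\xi-d+\eta e).
\]
Thus $z^+-z=\theta\delta\big((1-\eta)P\xi-2d+2\eta e\big)$, and the third line follows. The same two increments give
\[
p^+=\tfrac{1-\theta}{\alpha}\,d+\theta\delta(e-P\xi),\qquad q^+=\alpha(1+\theta\delta^2)\,e+\theta\delta(P\xi-d).
\]
The last two identities in \eqref{eq:ids} turn these into the fourth line.
\end{proof}

\section{Machinery: Mean Squared Cosine and an Energy Identity}\label{sec:machinery}
This section treats the two halves of an iteration in turn, first the fit and then the update of the target.

\subsection{Mean Squared Cosine}
\begin{mydef}
The \emph{minimal mean squared cosine} of the weak-learners and the selection rule is
\[
\Lambda=\min_{c\in V,\ \|c\|=1}\ \EE\max_{j\in J}\ip{B_j}{c}^2 .
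\]
\end{mydef}
This second moment occurs as an intermediate step in the analysis of~\cite{LM}. Jensen's inequality gives $\Lambda\ge\Theta_\FF^2$, with equality for Type~0.

\smallskip
\noindent{\bf Example.} Take $K$ orthonormal weak-learners and the Type~1 rule. A maximum is at least an average, so $\Lambda\ge1/K$. Choosing $c=B_1$ in \eqref{eq:mca} gives $\Theta_\FF\le t/K$. Hence $\Lambda/\Theta_\FF^2\ge K/t^2$.

\begin{prop}\label{prop:fit}
If $\lambda\le\Lambda$, then $\EE_m\|e^m\|^2\le\|q^m\|^2$.
\end{prop}
\begin{proof}
Every $B_j$ lies in $V$, so $\ip{B_j}{r}=\ip{B_j}{q}$ and $\alpha e=q-\ip{B_{j_m}}{q}B_{j_m}$. Therefore
\[
\alpha^2\,\EE_m\|e\|^2=\|q\|^2-\EE_m\max_{j\in J}\ip{B_j}{q}^2\le(1-\lambda)\|q\|^2=\alpha^2\|q\|^2.\qedhere
\]
\end{proof}
Our upper bounds use no other property of the selection rule, so they hold for any distribution of $J$.

\subsection{Energy Identity}
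Define the energies before and after the $m$-th fit by
\begin{align*}
W_m&=\|o^m\|^2+\|z^m\|^2+2\eta\big(\|p^m\|^2+\|q^m\|^2\big),\\
\tW_m&=\|o^m\|^2+\|z^m\|^2+2\eta\big(\|d^m\|^2+\|e^m\|^2\big).
\end{align*}

\begin{prop}\label{prop:energy}
At every iteration,
\begin{equation}\label{eq:energy}
W_{m+1}+\theta\big(\delta^2\|\hat w^m\|^2-\|\hat s^m\|^2\big)=\rho^2\,\tW_m.
\end{equation}
If $\lambda\le\Lambda$, then $\EE_m\tW_m\le W_m$ and $\EE_mW_{m+1}\le\rho^2W_m$.
\end{prop}
\begin{proof}
We substitute the formulas of Proposition~\ref{prop:coords}, and recall that $\theta(1+\eta)^2=\lambda=1-\alpha^2$. In the expression $\|z^+\|^2+\theta(\delta^2\|P\hat w\|^2-\|P\hat s\|^2)$ the coefficients are
\[
\begin{array}{ll}
\|z\|^2: & 1-\theta(1-\delta^2)=\rho^2,\\[2pt]
\ip zX: & 2\theta\delta\,[(1-\eta)+\eta-1]=0,\\[2pt]
\ip zY: & 2\theta\delta\,[(1+\eta)-\eta-1]=0,\\[2pt]
\|Y\|^2: & \theta\delta^2\,[\theta(1+\eta)^2-\lambda]=0,\\[2pt]
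\|X\|^2: & \theta\delta^2\,[\theta(1-\eta)^2-\lambda]=-4\eta\theta^2\delta^2,\\[2pt]
\ip XY: & 2\theta\delta^2\,[(1-\eta)(1-\alpha\rho)-1-\alpha^2]=-4\eta\theta\delta\rho.
\end{array}
\]
The last line uses $\theta(1+\eta)=1-\alpha\rho$ and $\eta+\alpha^2=\alpha\rho(1+\eta)$. On the other hand,
\[
2\eta\big(\|p^+\|^2+\|q^+\|^2\big)=2\eta\rho^2\big(\|d\|^2+\|e\|^2\big)+4\eta\theta\delta\rho\ip XY+4\eta\theta^2\delta^2\|X\|^2,
\]
so all terms involving $X$ and $Y$ cancel in the sum.

In the expression $\|o^+\|^2+\theta(\delta^2\|P^\perp\hat w\|^2-\|P^\perp\hat s\|^2)$, the coefficients of $\|o\|^2$, $\ip{o}{P^\perp\xi}$ and $\|P^\perp\xi\|^2$ are those in the first, third and fourth lines above. This expression therefore equals $\rho^2\|o\|^2$, which proves \eqref{eq:energy}.

The bound $\EE_m\tW_m\le W_m$ follows from $\|d\|\le\|p\|$ and Proposition~\ref{prop:fit}. The last claim follows because $\|\hat s\|\le\delta\|\hat w\|$ by \eqref{eq:contract}.
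\end{proof}

\section{Computational Guarantees for ReGBM}\label{sec:guarantees}

\subsection{Computational Guarantees: Strongly Convex Loss Function}\label{sec:strong}
The following theorem is our main result.

\begin{thm}\label{thm:strong}
Let $\ell$ be $\mu$-strongly convex and $\sigma$-smooth with $0<\mu<\sigma$. Run ReGBM from any $u^0\in V$, with any selection rule and any $\lambda\in(0,1)$ such that $\lambda\le\Lambda$ (it suffices that $\lambda\le\Theta_\FF^2$). Let $\rho$ be given by \eqref{eq:params}. Then for all $M\ge0$,
\begin{equation}\label{eq:last}
\EE[F(u^M)-F^*]\le\frac\sigma2\,\EE\|u^M-u^*\|^2\le16\,\kappa\,\rho^{2M}\Delta.
\end{equation}
Furthermore, with $N=\lceil4/(1-\rho^2)\rceil$, the average $\bar u=\frac1N\sum_{m=M+1}^{M+N}u^m$ satisfies
\begin{equation}\label{eq:avg}
\EE[F(\bar u)-F^*]\le58\,\rho^{2M}\Delta\le58\left(1-\frac{\lambda}{\sqrt\kappa}\right)^M\Delta.
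\end{equation}
\end{thm}

The averaged model is $f^{M+N}$ with its last $N$ increments multiplied by $1,\frac{N-1}N,\dots,\frac1N$. It reaches relative accuracy $\varepsilon$ after
\[
\frac{\ln(1/\varepsilon)}{\ln(1/\rho^2)}+O\!\left(\frac{\sqrt\kappa}{\lambda}\right)
\ \le\ \frac{\sqrt\kappa}{\lambda}\left(\frac{(1+\alpha)^2}{4}\ln\frac1\varepsilon+O(1)\right)
\]
fits, where we used $\ln(1/\rho)\ge2\frac{1-\rho}{1+\rho}$ and \eqref{eq:rate}. The table compares the coefficients of $\ln(1/\varepsilon)$ in the guaranteed numbers of fits.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
method & selection rules & fits per unit of $\ln(1/\varepsilon)$\\ \hline
RGBM~\cite{LM} & Types 0--3 & $\kappa/\Theta_\FF^2$\\ \hline
AGBM with restarts~\cite{AGBM} & Type 0 & $\frac{2\sqrt{8+2\Theta^2}}{\ln2}\,\sqrt\kappa/\Theta^2$\\ \hline
ReGBM & Types 0--3 & $1/\ln(1/\rho^2)\le\frac{(1+\alpha)^2}{4}\sqrt\kappa/\Lambda$\\ \hline
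\end{tabular}
\end{center}

The second row comes from the restart theorem of~\cite{AGBM}, which halves the gap in $\sqrt{2\kappa(4+\Theta^2)}/\Theta^2$ iterations of two fits each. We improve on the first row by a factor of at least $\sqrt\kappa\,\Lambda/\Theta_\FF^2$. We improve on the second row by a factor of more than $8$, and of more than $36$ as $\Theta\to1$, though the order in $\kappa$ and $\Theta$ is the same. Section~\ref{sec:lower} shows that the coefficient $1/\ln(1/\rho^2)$ cannot be lowered.

\begin{rem}
The cases $\mu=\sigma$ and $\Lambda=1$ are handled by decreasing $\mu$ or $\lambda$ slightly. As $\kappa\to1$ the rate $\rho^2$ tends to $1-\lambda$, the rate of least squares boosting. As $\lambda\to1$ it tends to $\delta^2$, the rate of the Chebyshev iteration.
\end{rem}

\begin{rem}
If $V=\RR^n$, then $u^*$ can be computed sample by sample, and least squares boosting toward $u^*$ has rate $1-\Lambda$ for every $\kappa$. The condition number matters only when the weak-learners cannot interpolate the data, as with tree stumps on a bounded number of split points and a large sample. The framework of~\cite{LM} covers this case, and ReGBM needs no knowledge of $V$.
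\end{rem}

The proof of Theorem~\ref{thm:strong} requires two more propositions. The first bounds the initial energy.

\begin{prop}\label{prop:init}
We have $W_0\le4\delta(2\delta+\alpha)\Delta/\mu$.
\end{prop}
\begin{proof}
Let $a=u^0-u^*$ and $a'=g(u^0)-g^*$. Since $\ip{\nabla F(u^*)}{a}=0$, the standard inequalities for strongly convex functions and for smooth convex functions \cite[Section~2.1]{Nes} give
\[
\Delta\ge\frac\mu2\|a\|^2,\qquad \Delta\ge\frac1{2\sigma}\|\nabla F(u^0)-\nabla F(u^*)\|^2=\frac\mu2\|a'\|^2.
\]
The initialization gives $p^0=0$, $q^0=-Pa'$ and $z^0+o^0=a-a'$. By \eqref{eq:contract},
\[
W_0\le\delta^2\|a+a'\|^2+2\eta\|a'\|^2\le(8\delta^2+4\eta)\Delta/\mu.\qedhere
\]
\end{proof}

The second proposition controls the loss at the auxiliary points $v^m$. For $v\in\RR^n$ let
\[
\Phi(v)=F(v)-F^*-\ip{\nabla F(u^*)}{v-u^*}-\tfrac\mu2\|v-u^*\|^2.
\]
This function is convex and $(\sigma-\mu)$-smooth, and its minimum is $\Phi(u^*)=0$.

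\begin{prop}\label{prop:phi}
At every iteration, $\Phi(v^m)\le\dfrac{\sqrt{\mu\sigma}}{4\theta\delta}\,\big(\tW_m-W_{m+1}\big)$.
\end{prop}
\begin{proof}
Let $a=v-u^*$ and $c=\nabla\Phi(v)/\sqrt{\mu\sigma}=g(v)-g^*-\frac{1-\delta}{1+\delta}a$. Convexity gives $0\le\Phi(v)\le\sqrt{\mu\sigma}\ip ac$. We have $\hat w=\frac2{1+\delta}a+c$ and $\hat s=\frac{2\delta}{1+\delta}a-c$. Hence, with $\nu>0$ as in \eqref{eq:nu},
\begin{equation}\label{eq:ac}
\delta^2\|\hat w\|^2-\|\hat s\|^2=4\delta\ip ac-(1-\delta^2)\|c\|^2,\qquad
\delta\hat w-\alpha\hat s=(\delta+\alpha)(c+\nu a).
\end{equation}
By Proposition~\ref{prop:coords},
\[
\delta\hat w-\alpha\hat s=\big[(\delta-\alpha)z+2\eta d-2\eta e\big]-(\delta+\alpha)o .
\]
The bracket is orthogonal to $o$. By Cauchy--Schwarz, its squared norm is at most $\|z\|^2+2\eta\|d\|^2+2\eta\|e\|^2$ times $(\delta-\alpha)^2+4\eta=(\delta+\alpha)^2$. Since $\ip ac\ge0$, we conclude that $\|c\|^2\le\|c+\nu a\|^2\le\tW_m$. Now \eqref{eq:energy}, \eqref{eq:ac} and \eqref{eq:ids} give
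\[
4\theta\delta\ip ac=\rho^2\tW_m-W_{m+1}+(1-\rho^2)\|c\|^2\le\tW_m-W_{m+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Proposition~\ref{prop:energy} gives $\EE W_m\le\rho^{2m}W_0$. The first inequality in \eqref{eq:last} follows from smoothness and $Pg^*=0$. For $M=0$ the second follows from strong convexity.

By \eqref{eq:inverse}, $u^{m+1}-u^*=z^m-\eta p^m-\alpha e^m$. Cauchy--Schwarz and Proposition~\ref{prop:fit} give
\[
\EE_m\|u^{m+1}-u^*\|^2\le\Big(1+\frac\eta2+\frac{\alpha}{2\delta}\Big)W_m\le\frac{\delta+\alpha}{\delta}\,W_m.
\]
Proposition~\ref{prop:init} gives $W_0\le8\delta(\delta+\alpha)\Delta/\mu$, and we have $\delta+\alpha\le2\rho$. So for $M\ge1$,
\begin{equation}\label{eq:dist}
\EE\|u^M-u^*\|^2\le8(\delta+\alpha)^2\rho^{2M-2}\Delta/\mu\le32\rho^{2M}\Delta/\mu,
\end{equation}
which proves \eqref{eq:last}.

We turn to \eqref{eq:avg}. Let $\bar v=\frac1N\sum_{m=M}^{M+N-1}v^m$. By \eqref{eq:ids} and the choice of $N$,
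\[
\theta\delta N\ge\frac{4\delta}{1-\delta^2}=\frac{\sigma-\mu}{\sqrt{\mu\sigma}}.
\]
We sum Proposition~\ref{prop:phi} over $m$, and use $\EE\tW_m\le\EE W_m$ and the convexity of $\Phi$. This gives
\begin{equation}\label{eq:vbar}
\EE\Phi(\bar v)\le\frac{\sqrt{\mu\sigma}}{4\theta\delta N}\,\EE W_M\le\frac14\cdot\frac{\mu\sigma}{\sigma-\mu}\,\EE W_M.
\end{equation}
By \eqref{eq:hstep}, $v^m-u^{m+1}=\frac{\rho}{2\theta\delta}(h^{m+1}-h^m)$, and therefore $\bar v-\bar u=\frac\rho{2\theta\delta N}(h^{M+N}-h^M)$. Also,
\[
\|h^m-(u^*-g^*)\|^2=\|z^m-2\eta p^m\|^2+\|o^m\|^2\le(1+2\eta)W_m\le3W_m.
\]
Hence $\EE\|h^{M+N}-h^M\|^2\le12\,\EE W_M$, and
\begin{equation}\label{eq:uv}
(\sigma-\mu)\,\EE\|\bar v-\bar u\|^2\le3\cdot\frac{\mu\sigma}{\sigma-\mu}\,\EE W_M.
\end{equation}
Smoothness and the bound $\|\nabla\Phi\|^2\le2(\sigma-\mu)\Phi$ imply that $\Phi(\bar u)\le2\Phi(\bar v)+(\sigma-\mu)\|\bar v-\bar u\|^2$. Moreover $\frac{\mu\sigma}{\sigma-\mu}=\frac{\mu(1+\delta)^2}{4\delta}\le\frac\mu\delta$ and $W_0\le12\delta\Delta/\mu$. So \eqref{eq:vbar} and \eqref{eq:uv} yield
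\[
\EE\Phi(\bar u)\le\frac72\cdot\frac\mu\delta\,\rho^{2M}W_0\le42\rho^{2M}\Delta.
\]
Since $\bar u\in V$, we have $F(\bar u)-F^*=\Phi(\bar u)+\frac\mu2\|\bar u-u^*\|^2$. By \eqref{eq:dist} and convexity, the last term has expectation at most $16\rho^{2M}\Delta$. This proves the first inequality in \eqref{eq:avg}, and the second follows from \eqref{eq:rate}.
\end{proof}

\subsection{Computational Guarantees: Non-Strongly Convex Loss Function}
Now let $\ell$ be convex and $\sigma$-smooth. Because the constant in \eqref{eq:avg} does not depend on $\kappa$, the decreasing regularization scheme of Allen-Zhu and Hazan~\cite{AH} applies without logarithmic loss.

Put $\mu_k=4^{-k}\sigma$ and $F_k=F+\frac{\mu_k}2\|\cdot\|^2$. This is the objective of the loss $\ell+\frac{\mu_k}2f^2$, which is $\mu_k$-strongly convex and $(\sigma+\mu_k)$-smooth, so that $\kappa_k=4^k+1$. Let $\bar u_0=0$. Stage $k\ge1$ runs ReGBM on $F_k$ from $\bar u_{k-1}$, and returns the average $\bar u_k$ of Theorem~\ref{thm:strong} with $M_k=\lceil6.2\sqrt{\kappa_k}/\lambda\rceil$ in place of $M$.

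\begin{thm}\label{thm:convex}
Let $\ell$ be convex and $\sigma$-smooth, let $u^*$ be any solution of \eqref{eq:problem}, and let $\lambda\in(0,1)$ satisfy $\lambda\le\Lambda$. Given $M\ge1$, let $S$ be the largest positive integer with $28\cdot2^S\le\lambda M$, or $S=0$ if there is none. Then $\bar u_S$ is computed with at most $M$ fits, and
\[
\EE[F(\bar u_S)-F^*]\le\frac{56^2\,\sigma\|u^*\|^2}{\lambda^2M^2}.
\]
\end{thm}

In contrast to \cite[Theorem~4.2]{LM}, the level sets need not be bounded. For the Type~0 rule this order was obtained in~\cite{AGBM}, with a smaller constant. What is added here is random selection and, in Corollary~\ref{cor:minimax}, optimality.

\begin{proof}
By \eqref{eq:rate}, stage $k$ uses at most $10.2\sqrt{\kappa_k}/\lambda+2\le14\cdot2^k/\lambda$ fits. The first $S$ stages therefore use at most $M$.

Let $A_k=\EE F_k(\bar u_k)-F^*$. We have $F^*\le\min_VF_k\le F^*+\frac{\mu_k}2\|u^*\|^2$ and $F_k\le F_{k-1}$. Since $58\exp(-6.2)\le\frac18$, inequality \eqref{eq:avg} gives
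\[
A_k\le\tfrac{\mu_k}2\|u^*\|^2+\tfrac18A_{k-1}.
\]
Smoothness gives $A_0\le\mu_0\|u^*\|^2$, so $A_k\le\mu_k\|u^*\|^2$ for all $k$ by induction. The result follows from $F\le F_S$ and $2^S>\lambda M/56$.
\end{proof}

\section{Optimality of ReGBM}\label{sec:lower}
Here we show that the rate $\rho^2$ cannot be improved. We first specify the class of competing methods.

\begin{mydef}
An \emph{$M$-fit method} is a possibly randomized procedure that knows $n$, $K$, the labels, the loss and the selection rule, but not $B$. It makes $M$ adaptive queries $r\in\RR^n$. For each query a fresh set $J$ is drawn, and the method receives the index $j$ given by \eqref{eq:fit} together with the column $B_j$. Its output $\hat u$ may be any vector in the span of the columns received.
\end{mydef}

No restriction is placed on the queries or on the computation between them. The class contains RGBM, AGBM, ReGBM and their fully corrective versions. In this section the selection rule is one of the following: Type~0; Type~2 or Type~3 with any prescribed $G$ and $t$; or Type~1 with $t=\lceil\pi K\rceil$ for any prescribed fraction $\pi\in(0,1]$.

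\begin{thm}\label{thm:lower}
Let $0<\mu<\sigma$, $\lambda\in(0,1)$ and $M\ge1$. For every $M$-fit method there are a data set, a $\mu$-strongly convex and $\sigma$-smooth loss, and a finite family of weak-learners with $\Theta_\FF^2\ge\lambda$, such that
\[
\EE[F(\hat u)-F^*]\ge\tfrac12\,\rho^{2M}\,(F(0)-F^*)>0.
\]
\end{thm}

\begin{cor}\label{cor:minimax}
(1) Let $\mathcal R_M$ be the infimum over $M$-fit methods of the worst-case ratio $\EE[F(\hat u)-F^*]/(F(0)-F^*)$, taken over problems with parameters $\mu,\sigma$ and $\Theta_\FF^2\ge\lambda$. There is an absolute constant $C$ such that
\[
\tfrac12\,\rho^{2M}\le\mathcal R_M\le C\rho^{2M}.
\]
(2) If $M\ge1/\lambda$, then every $M$-fit method has expected error at least $\sigma\|u^*\|^2/(512\lambda^2M^2)>0$ on some problem with a convex $\sigma$-smooth loss and $\Theta_\FF^2\ge\lambda$.
\end{cor}
\begin{proof}
(1) The lower bound is Theorem~\ref{thm:lower}. If $\rho\le\frac12$, then $\delta\le\frac12$, so $\kappa\le9$ and the upper bound follows from \eqref{eq:last}. If $\rho>\frac12$, then $\rho^{-2N}\le4^{19/3}$, because $\ln(1/x)/(1-x)$ decreases on $(0,1)$. In this case we use \eqref{eq:avg} with $M-N$ in place of $M$, or output $0$ if $M<N$.

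(2) Apply Theorem~\ref{thm:lower} with $\sqrt\kappa=8\lambda M$. Then $\rho^{2M}\ge\frac12$ by \eqref{eq:rate}, and $F(0)-F^*\ge\frac\mu2\|u^*\|^2$.
\end{proof}

Propositions~\ref{prop:chain}--\ref{prop:gauss} prepare the proof of Theorem~\ref{thm:lower}. The first constructs a quadratic whose gradient reveals new directions one at a time, each at cosine $\sqrt\lambda$. The second constructs weak-learners that allow one step along this chain per fit. The third shows that queries in unexplored directions do not help. Throughout, $D>5M+3$ is a large integer.

\begin{prop}\label{prop:chain}
There exist a symmetric $D\times D$ matrix $A$ with $\mu I\preceq A\prec\sigma I$, a subspace $Z\subset\RR^D$ of codimension $2M+2$ on which $A$ acts as $\frac{\mu+\sigma}2I$, a nonzero vector $a^*\perp Z$, and orthonormal vectors $\be_k,\phi_k\perp Z$ $(0\le k<M)$ with the following properties. For $0\le k\le M$ put
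\[
c=Aa^*,\qquad S_k=Z+\spn\{\be_j,\phi_j:j<k\},\qquad T_k=S_k+\spn\{c\}.
\]
\begin{enumerate}
\item[(a)] $AS_k\subseteq T_k$.
\item[(b)] For $k<M$ we have $T_k=S_k+\spn\{t_k\}$ for a unit vector $t_k\perp S_k$ with $\ip{t_k}{\be_k}=\sqrt\lambda$ and $\ip{t_k}{\phi_k}=0$.
\item[(c)] Every $a\in S_M$ satisfies $\ip{a-a^*}{A(a-a^*)}\ge\frac{\rho^{2M}}{1+\delta}\ip{a^*}{Aa^*}$.
\end{enumerate}
\end{prop}
\begin{proof}
We begin in the space of square-summable sequences, with standard basis $\be_0,\be_1,\dots$ and shift $Q\be_j=\be_{j+1}$. Define
\[
R=\tfrac{1+\alpha}2(I-Q)(I-\alpha Q)^{-1},\qquad A_\infty=\mu I+(\sigma-\mu)RR^T.
\]
Since $Q$ is an isometry,
\[
4\|(I-\alpha Q)a\|^2=(1+\alpha)^2\|(I-Q)a\|^2+(1-\alpha)^2\|(I+Q)a\|^2.
\]
As $I+Q$ is injective, it follows that $\|Ra\|<\|a\|$ for all $a\ne0$. The same holds for $R^T$, because $\|R^Ta\|^2\le\|a\|\,\|RR^Ta\|$. Thus $\mu\|a\|^2\le\ip a{A_\infty a}<\sigma\|a\|^2$ for $a\neq0$.

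For $x\in(0,1)$ let $\mathbf k_x=(1,x,x^2,\dots)=(I-xQ)^{-1}\be_0$, and take $a^*=\mathbf k_\rho$. Since $Q^Ta^*=\rho a^*$,
\[
R^Ta^*=\frac{(1+\alpha)(1-\rho)}{2(1-\alpha\rho)}\,a^*=\frac{1-\delta}2\,a^*.
\]
Using $\sigma-\mu=4\mu\delta/(1-\delta)^2$, we obtain $\ip{a^*}{A_\infty a^*}=\mu(1+\delta)\|a^*\|^2$ and
\[
(I-\alpha Q)A_\infty a^*=\mu\Big[(I-\alpha Q)+\frac{\delta(1+\alpha)}{1-\delta}(I-Q)\Big]a^*
=\frac{\mu(1+\eta)}{1-\delta}(I-\rho Q)a^*=\frac{\mu(1+\eta)}{1-\delta}\,\be_0.
\]
So $A_\infty a^*$ is a positive multiple of $\mathbf k_\alpha$.

Let $E_k=\spn\{\be_j:j<k\}$. Then $R^TE_k\subseteq E_k$. Also $R\be_j=\frac{1+\alpha}2(Q^j-Q^{j+1})\mathbf k_\alpha$ and $\mathbf k_\alpha-\alpha^jQ^j\mathbf k_\alpha\in E_j$. Hence $A_\infty E_k\subseteq E_k+\spn\{\mathbf k_\alpha\}$.

Now compress $A_\infty$ to the space $E_M+\spn\{\mathbf k_\alpha,\mathbf k_\rho\}$, which has dimension $M+2$ because $0<\alpha<\rho$. Compression preserves the quadratic form on this space, and it does not change the image of $a^*$ or of any vector in $E_M$. Take the orthogonal sum of this space with $\spn\{\phi_0,\dots,\phi_{M-1}\}$ and with $Z$, let $A$ act as $\frac{\mu+\sigma}2I$ on the two new summands, and identify the result with $\RR^D$. Then (a) holds, and (b) holds with $t_k=\sqrt\lambda\,Q^k\mathbf k_\alpha$. Part (c) follows from $A\succeq\mu I$ and $\dist(a^*,S_M)=\rho^M\|a^*\|$.
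\end{proof}

For the next two propositions fix $0<\vartheta<\sqrt\lambda$, and let $\gamma=(\sqrt\lambda-\vartheta)/(5M+2)$.

\begin{prop}\label{prop:dict}
There is an ordered list $\DD$ of at most $(M+1)(3/\gamma)^D$ unit vectors in $\RR^D$ such that:
\begin{enumerate}
\item[(a)] $\max_{\psi\in\DD}|\ip\psi a|\ge(\vartheta+\gamma)\|a\|$ for all $a\in\RR^D$.
\item[(b)] If $k<M$ and $\dist(a,T_k)\le\gamma\|a\|$, then the first maximizer of $|\ip\psi a|$ in $\DD$ lies in $S_{k+1}$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $S_{M+1}=\RR^D$. For $0\le k\le M$ let
\[
\vartheta_k=\sqrt\lambda-5k\gamma,\qquad \BB_k=\{\psi\in S_{k+1}:\|\psi\|=1,\ \|P_{T_k}\psi\|\le\vartheta_k\}.
\]
By the usual volume bound, $\BB_k$ contains a $\gamma$-net $\DD_k$ with at most $(3/\gamma)^D$ points. Let $\DD$ list $\DD_0,\dots,\DD_M$ in this order. Both claims are clear for $a=0$, so assume that $\|a\|=1$.

(a) Since $\vartheta_M=\vartheta+2\gamma$, it suffices to find $\psi\in\BB_M$ with $\ip\psi a\ge\vartheta_M$. If $a\in\BB_M$, take $\psi=a$. Otherwise, since $T_M\ne\RR^D$, we can write $a=a_1\cos\omega+a_2\sin\omega$ with unit vectors $a_1\in T_M$, $a_2\perp T_M$ and $0\le\omega<\omega_0:=\arccos\vartheta_M$. Then $\psi=a_1\cos\omega_0+a_2\sin\omega_0$ lies in $\BB_M$, and $\ip\psi a=\cos(\omega_0-\omega)\ge\vartheta_M$.

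(b) Write the unit vector in the direction of $P_{T_k}a$ as $a'+\zeta t_k$ with $a'\in S_k$. The vector $\vartheta_k(a'+\zeta\be_k/\sqrt\lambda)$ has norm at most $1$. By Proposition~\ref{prop:chain}(b), its projection onto $T_k$ is $\vartheta_k(a'+\zeta t_k)$. Adding a suitable multiple of $\phi_k$ gives a unit vector $\psi\in\BB_k$ with the same projection, and
\[
\ip\psi a\ge\vartheta_k\|P_{T_k}a\|-\gamma\ge\vartheta_k-2\gamma.
\]
So some element of $\DD_k$ has inner product at least $\vartheta_k-3\gamma$ with $a$. For $l>k$ we have $T_k\subseteq T_l$, so every $\psi\in\DD_l$ satisfies $|\ip\psi a|\le\vartheta_l+\gamma\le\vartheta_k-4\gamma$. All maximizers therefore lie in $\DD_0\cup\dots\cup\DD_k\subseteq S_{k+1}$.
\end{proof}

To realize $A$ by a loss that is a sum over samples, we define
\[
C_1=\Big(\frac{\sigma I-A}{\sigma-\mu}\Big)^{1/2},\qquad C_2=\Big(\frac{A-\mu I}{\sigma-\mu}\Big)^{1/2}.
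\]
Then $C_1^2+C_2^2=I$ and $\mu C_1^2+\sigma C_2^2=A$, and $C_1$ is invertible. Both matrices commute with $P_Z$ and act as $I/\sqrt2$ on $Z$.

\begin{prop}\label{prop:gauss}
Let $\omega_{i,k}$, for $i\in\{1,2\}$ and $k\in[M]$, be independent standard Gaussian vectors in $\RR^D$, and let $\Gamma$ be the matrix with the $2M$ columns $C_i\omega_{i,k}$. Let $\mathcal E$ be the event that, for all $\psi_1,\dots,\psi_M\in\DD$ and all $a\in\Range(\Gamma)$,
\[
\|P_{Z^\perp}a\|\le\gamma\,\dist\big(P_Za,\ \spn\{P_Z\psi_1,\dots,P_Z\psi_M\}\big).
\]
Then $\PP(\mathcal E)\to1$ as $D\to\infty$ with $M$ and $\gamma$ fixed.
\end{prop}
\begin{proof}
Let $l=\dim Z-3M$. The columns of $\sqrt2P_Z\Gamma$ are independent standard Gaussian vectors in $Z$. Fix a tuple $(\psi_j)$ and one of these columns. The squared distance from that column to the span of the other columns and the vectors $P_Z\psi_j$ stochastically dominates a $\chi^2_l$ variable. The Chernoff bound $\PP(\chi_l^2\le xl)\le(ex)^{l/2}$, valid for $0<x<1$, shows that the distance is below $l^{1/4}$ with probability at most $(e/\sqrt l)^{l/2}$.

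There are $2M|\DD|^M=\exp(O(l))$ choices of tuple and column. So with probability tending to one, all of these distances are at least $l^{1/4}$. In that case, for $a=\Gamma\zeta$, the distance in the statement is at least $l^{1/4}\max_j|\zeta_j|/\sqrt2$. On the other hand,
\[
\|P_{Z^\perp}a\|\le\max_j|\zeta_j|\cdot\sum_{i,k}\|P_{Z^\perp}\omega_{i,k}\|.
\]
The sum has mean at most $2M\sqrt{2M+2}$, so Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We show that for every $\vartheta\in(0,\sqrt\lambda)$ and every $c_0<1/(1+\delta)$ there is a problem with $\Theta_\FF\ge\vartheta$ on which the expected relative error is at least $c_0\rho^{2M}$. The theorem follows by applying this with a slightly larger $\lambda$, because $\rho$ is continuous in $\lambda$ and $1/(1+\delta)>\frac12$.

\smallskip
\emph{The data and the loss.} Take $n=2D$ samples with distinct features, so that any vector in $\RR^n$ can serve as a weak-learner. The first $D$ labels are $1$ and the others are $0$. The loss is
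\[
\ell(1,f)=\tfrac\mu2(f-1)^2,\qquad\ell(0,f)=\tfrac\sigma2f^2.
\]
Let $\mathbf 1\in\RR^D$ be the all-ones vector and let $\zeta_0=\sqrt D/\|C_1^{-1}c\|$. Let $U_1$ be uniformly distributed among the orthogonal matrices with $U_1^T\mathbf 1=\zeta_0C_1^{-1}c$, and let $U_2$ be an independent uniformly distributed orthogonal matrix. The map
\[
\iota a=(U_1C_1a,\ U_2C_2a)
\]
is an isometry from $\RR^D$ into $\RR^n$, and
\begin{equation}\label{eq:pullback}
F(\iota a)=\tfrac12\ip a{Aa}-\mu\zeta_0\ip ca+\tfrac{\mu D}2.
\end{equation}
This function does not depend on $U_1,U_2$, and its minimizer is $\mu\zeta_0a^*\ne0$.

\smallskip
\emph{The weak-learners.} The columns of $B$ are the vectors $\iota\psi$ for $\psi\in\DD$, in the order of $\DD$. For Types~2 and~3, each group is a block of consecutive indices holding one copy of this list. For Type~1, each vector is repeated $L$ times consecutively. Call $J$ \emph{complete} if it contains a copy of every vector. Under Types~0, 2 and~3 it is always complete. Under Type~1 it is incomplete with probability at most $|\DD|(1-\pi)^L$.

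By Proposition~\ref{prop:dict}(a), $V=\iota\RR^D$ and $\Theta_\FF\ge(\vartheta+\gamma)\,\PP(J\text{ is complete})$. This is at least $\vartheta$ when $L$ is large. When $J$ is complete, the answer to a query $r$ is $\iota\psi$, where $\psi$ is the first maximizer of $|\ip\psi{\iota^Tr}|$ in $\DD$.

\smallskip
\emph{The queries.} We generate $U_1$ and $U_2$ gradually as the method runs. We maintain subspaces $H_1,H_2\subset\RR^D$ with the following property: the restriction of $U_i$ to $H_i$ has been generated, and given everything generated so far, $U_1$ and $U_2$ are independent and uniform among the orthogonal extensions of these restrictions. Initially $H_1=\spn\{C_1^{-1}c\}$ and $H_2=\{0\}$.

Let the $k$-th query be $r=(r_1,r_2)$, and let $r_i'$ be the component of $r_i$ orthogonal to $U_iH_i$. Conditionally on the past, $U_i^Tr_i'$ is uniform on the sphere of radius $\|r_i'\|$ in $H_i^\perp$. We may therefore generate it as a nonnegative multiple of $P_{H_i^\perp}\omega_{i,k}$, with $\omega_{i,k}$ as in Proposition~\ref{prop:gauss}, and we add it to $H_i$. Now $U_i^Tr_i\in H_i$, and $\iota^Tr=C_1U_1^Tr_1+C_2U_2^Tr_2$ is determined. Together with $J$, this determines the selected element $\psi_k\in\DD$. We then draw $U_iC_i\psi_k$ from its conditional law, add $C_i\psi_k$ to $H_i$, and return $\iota\psi_k$.

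Each of these steps reveals the image or the preimage under $U_i$ of one vector determined by the past, so the stated property is preserved. By construction, $H_i$ always lies in the span of its initial value and of the vectors $\omega_{i,j}$ and $C_i\psi_j$ used so far. Since $C_i^2$ is an affine function of $A$, query number $k+1$ satisfies
\begin{equation}\label{eq:query}
\iota^Tr=a'+a'',\qquad a'\in\spn\{c,\ \psi_j,\ A\psi_j:j\le k\},\qquad a''\in\Range(\Gamma).
\end{equation}

\smallskip
\emph{Conclusion.} Suppose that $\mathcal E$ occurs and that all $M$ sets $J$ are complete. We claim that $\psi_1,\dots,\psi_k\in S_k$ for all $k\le M$. This is vacuous for $k=0$; assume it for some $k<M$. In \eqref{eq:query} we then have $a'\in T_k$ by Proposition~\ref{prop:chain}(a). Also $P_Za'\in\spn\{P_Z\psi_j:j\le k\}$, because $P_Zc=0$ and $P_ZA=\frac{\mu+\sigma}2P_Z$. Since $Z\subseteq T_k$, the event $\mathcal E$ gives
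\[
\dist(\iota^Tr,T_k)\le\|P_{Z^\perp}a''\|\le\gamma\|P_Za''+P_Za'\|\le\gamma\|\iota^Tr\|.
\]
By Proposition~\ref{prop:dict}(b), $\psi_{k+1}\in S_{k+1}$, which proves the claim.

Thus $\hat u\in\iota S_M$. By \eqref{eq:pullback} and Proposition~\ref{prop:chain}(c),
\[
F(\hat u)-F^*\ge\frac{\rho^{2M}}{1+\delta}\,(F(0)-F^*).
\]
Choosing first $D$ and then $L$ large makes the probability of this inequality as close to one as we wish. So the expected relative error, averaged over $(U_1,U_2)$, is at least $c_0\rho^{2M}$. The same bound then holds for some fixed $(U_1,U_2)$.
\end{proof}

\section{Discussion}
We have determined the optimal linear rate of gradient boosting in terms of the condition number and the Minimal Cosine Angle. A stagewise method attains it by changing only the vector to which the weak-learners are fitted. In the worst case, neither a second ensemble nor a refit of earlier coefficients yields a better rate.

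Several questions remain. RGBM with line search needs no parameters, whereas ReGBM, like AGBM with scheduled restarts, needs bounds on $\mu$, $\sigma$ and the angle. We do not know whether the exact rate can be attained without them. Our lower bound uses a large and specially constructed family of weak-learners, and for Type~1 it keeps the fraction $t/K$ fixed. It does not exclude faster rates for structured families such as trees, or for small $t$. For losses that are not strongly convex we have the optimal order but not the optimal constant. Finally, our results concern the training loss only. We have not run numerical experiments, and the effect of the reflected pseudo-residual on out-of-sample performance is open.

\end{document}
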